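# Optimality of peak time rebates among penalty-free demand response programs in a quadratic–Gaussian model

Claude

*Autonomous unpublished manuscript*

## Abstract

A peak time rebate (PTR) never charges the consumer, but it rewards him for inflating his baseline. This paper asks whether any other program that never charges can do better. The consumer privately knows his load level, has a quadratic adjustment cost, and observes Brownian load shocks as they occur. The event periods are known. The system operator may use arbitrary menus, self-reports, baseline rules and history-dependent random calls.

For a class of populations that includes gamma distributions with shape at least one and an explicitly bounded rate, a menu of PTRs is shown to be exactly optimal. This holds for the operator's gain, and for welfare under budget balance. Each baseline is a constant plus a fraction of past average consumption, and the fraction rises from zero to one with the size of the consumer. Every optimal program induces baseline inflation. If nothing is known about the load level, a single explicit PTR gives the best possible guaranteed gain.

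## 1. Introduction

In a PTR program, the system operator (SO) pays for consumption below a baseline during peak events and charges nothing for consumption above it. The absence of penalties makes the program easy to accept. Its weakness is that the baseline is computed from consumption that the user controls [2]. Vuelvas and Ruiz [1] solved the consumer's two-period problem and showed that he inflates the baseline, and longer horizons are studied in [3]. The work [1] closes by asking for a mechanism to be designed and assessed for individual rationality, incentive compatibility, budget balance and efficiency. It suggests the SO's call signal as the instrument.

The main remedies proposed since then give up the absence of penalties. The mechanisms in [4, 5, 6] elicit a report and charge for departures from it. Astier and Léautier [7] show that an incentive compatible PTR is equivalent to variable critical peak pricing. Aïd, Possamaï and Touzi [8] obtain an optimal contract of rebate form in continuous time, but its payment can be negative and the consumer has no private load level. Schneider [9] excludes penalties and gives conditions for the best piecewise linear contract.

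In contract theory, the closest result is due to Hébert [10]. With limited liability, an entropy cost of effort and no private information at contracting, the agent optimally receives a call option on output. A demand response program cannot use that contract, because its output is the reduction from a level that only the consumer knows. Private information is combined with limited liability in [11], which gives conditions for a single contract to be optimal, and in [12], which treats moment-based costs. Neither covers the problem studied here.

This paper finds the best penalty-free program in a continuous-time version of the model in [1], with Gaussian shocks and unsaturated quadratic utility. The contributions are the following.

- For the populations of Assumption 4.1, a menu of PTRs is optimal among all programs, for any numbers of baseline and event periods. Random calls give no improvement, and programs free of baseline inflation are strictly suboptimal (Theorem 4.2 and Corollary 4.3).
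- For any population, every non-randomized program is weakly dominated by PTRs whose average baseline is lowered by an amount that depends on total consumption (Theorem 4.4).
- With no information on the load level, one explicit PTR maximizes the SO's guaranteed gain. Only an upper bound on the consumer's adjustment cost is needed (Theorem 4.5).

Three ingredients are borrowed. The exponential form of the best response appears in [13]. Lemma B.1 is the inequality behind the result of [10]. The use of the envelope condition follows standard screening theory [14]. The main new step is to prove that the solution of the resulting control problem exists for all load levels and is globally incentive compatible.

Section 2 gives the setting and Section 3 formulates the design problem. Section 4 states the optimal programs, Section 5 gives examples, and Section 6 concludes. The proofs are in the appendices.

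## 2. Setting

There are $n\ge1$ baseline periods followed by $m\ge1$ event periods, each of unit length, and $T=n+m$. The retail price $p$ equals the supply cost in the baseline periods. During events the supply cost is $p+v$, with $v>0$. Both parties are risk neutral in money.

### 2.1. Consumer model

Below saturation, the payoff in [1] is $-\frac\gamma2(q_t-\bar q-\theta_t)^2$ plus terms that the consumer cannot influence. Here $\bar q$ is his load level and $\theta_t$ is an additive shock. In the present model the shock accumulates during the period. Cumulative consumption $X$ satisfies
$$dX_\tau=(\bar q+a_\tau)\,d\tau+\sigma\,dB_\tau,\qquad X_0=0,\qquad q_t=X_t-X_{t-1},$$
where $B$ is a Brownian motion. The adjustment $a$ is chosen adaptively and costs $\frac\gamma2\int_0^Ta_\tau^2\,d\tau$. The SO observes $X$ and knows $\gamma,\sigma>0$. The level $\bar q\ge0$ is private.

The model therefore differs from [1] in three ways: the shocks are Gaussian, they are learned gradually, and there are no saturation or consumption limits.

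The SO may randomize through independent uniform variables $\zeta_0,\dots,\zeta_T$, where $\zeta_j$ is announced at time $j$. These variables generate any random call or disclosure policy, including one that depends on past consumption. Let $\mathcal F_j^-$ be generated by $X$ up to time $j$ and by $\zeta_0,\dots,\zeta_{j-1}$, and let $\mathcal F_j$ also include $\zeta_j$. Let $\mathbb P_{\bar q}$ be the law of $(X,\zeta)$ when $a=0$, with expectation $E_{\bar q}$. Write $H$ for relative entropy, and set
$$\lambda=\gamma\sigma^2 .$$

**Definition 2.1.** A *strategy* is a law $Q$ of $(X,\zeta)$ with $H(Q|\mathbb P_{\bar q})<\infty$ under which each $\zeta_j$ is uniform and independent of $\mathcal F_j^-$. Its cost is $\lambda H(Q|\mathbb P_{\bar q})$.

This is the usual weak formulation of the control problem. The least expected cost of an adjustment that produces $Q$ is $\lambda H(Q|\mathbb P_{\bar q})$ [15].

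### 2.2. Rebate definition

**Definition 2.2.** A *contract* is a measurable payment $R(X,\zeta)\ge0$ made to the consumer, who also pays his ordinary retail bill.

**Definition 2.3.** The *PTR with weight $\varphi\in[0,1]$ and constant $b_0\in\mathbb R$* is the contract
$$R=p_2\Big(\sum_{t>n}(b-q_t)\Big)^+,\qquad b=b_0+\frac{\varphi}{n}\sum_{t\le n}q_t,\qquad p_2=\frac{nv}{n+\varphi m}.\tag{1}$$

For $m=1$ this is the rebate of [1] with a particular baseline and price. For $m>1$ the events are settled together.

## 3. General problem formulation

**Definition 3.1.** A *program* measurably assigns to each level $\bar q$ a contract $R_{\bar q}$ and a strategy $Q_{\bar q}$. The payoff
$$U(\bar q)=E_{Q_{\bar q}}[R_{\bar q}]-\lambda H(Q_{\bar q}|\mathbb P_{\bar q})$$
must be finite, and at least what level $\bar q$ obtains from any contract of the program with any strategy.

Programs are thus incentive compatible. They are also individually rational, since $R\ge0$ gives $U\ge0$. Reports made after enrolment add no generality: a reporting rule is a function of the level and the observed history, so it can be selected at enrolment.

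Relative to having no program, the SO's gain and the welfare gain are
$$\Pi(\bar q)=E_{Q_{\bar q}}\Big[v\sum_{t>n}(\bar q-q_t)-R_{\bar q}\Big],\qquad W=\Pi+U.$$
Welfare is at most the first-best value $W^{FB}=mv^2/(2\gamma)$. For a population with density $f$, a program is *budget balanced* if $\int\Pi f\ge0$.

The consumer's problem can be solved backward in time for every contract.

**Lemma 3.2.** *Given a contract $R$, define*
$$V_T=R,\qquad V_j^-=E_{\bar q}[V_j\mid\mathcal F_j^-],\qquad V_{j-1}=\lambda\log E_{\bar q}\big[e^{V_j^-/\lambda}\mid\mathcal F_{j-1}\big].$$
*The supremum of the consumer's payoff is $V_0^-$. If it is finite, a strategy $Q$ attains it exactly when*
$$\lambda\log\frac{dQ}{d\mathbb P_{\bar q}}=\sum_{j=1}^T(V_j^--V_{j-1}).$$
*If $R$ does not depend on $\zeta$, the value is $\lambda\log E_{\bar q}e^{R/\lambda}$ and this density is proportional to $e^{R/\lambda}$.*

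Two restrictions on all programs follow.

**Lemma 3.3.** *In every program:*

*(a) $E_{\bar q}[\,dQ_{\bar q}/d\mathbb P_{\bar q}\mid X\,]\ge e^{-U(\bar q)/\lambda}$.*

*(b) $U$ is absolutely continuous on compact intervals, and $U'(\bar q)=\gamma E_{Q_{\bar q}}[X_T-\bar qT]$ almost everywhere.*

Part (a) expresses the absence of penalties. The SO can make a consumption path unlikely only by leaving a rent to the consumer. Part (b) expresses private information. Any net energy saving asked of one level raises the rents of all lower levels.

## 4. Optimal programs

### 4.1. Known population

**Assumption 4.1.** The density $f$ of $\bar q$ is positive and $C^3$ on $(0,\infty)$. Its logarithmic derivative $f'/f$ is convex and satisfies
$$\frac{f'}{f}\ge-\frac{nv}{10\gamma\sigma^2}.$$

A gamma density proportional to $\bar q^{\,k-1}e^{-\alpha\bar q}$ qualifies when $k\ge1$ and $\alpha\le nv/(10\gamma\sigma^2)$. The second condition always holds for large enough $n$.

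**Theorem 4.2.** *Let Assumption 4.1 hold. For each $\mu\in(0,1]$ there are continuous functions $\varphi(\bar q)$ and $b_0(\bar q)$ with the following properties.*

*(i) The PTRs (1) with these parameters, together with the best responses to them, form a program. It maximizes $\int(\mu\Pi+(1-\mu)W)f$ over all programs.*

*(ii) Every maximizer gives almost every level the same strategy and the same payoff as this menu.*

*(iii) The weight $\varphi$ is nondecreasing. It is zero at $\bar q=0$, positive for $\bar q>0$, and tends to one as $\bar q\to\infty$.*

*Moreover, for some $\mu\in(0,1)$ the menu has $\int\Pi f=0$ and maximizes $\int Wf$ over all budget balanced programs.*

The parameters are obtained from the two differential equations (C.1). The smallest consumers choose a fixed baseline and the full price $v$. The largest approach the historical average, shifted by a constant, at the price $nv/(n+m)$. Giving partial weight to manipulable data is reminiscent of [16], although here the consumer selects the weight.

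**Corollary 4.3.** *In the menu of Theorem 4.2, let $P$ be the probability that a given consumer earns a rebate. His expected consumption falls by $p_2P/\gamma$ in each event period and rises by $\varphi mp_2P/(n\gamma)$ in each baseline period. Hence, under Assumption 4.1, almost every consumer inflates his baseline in every optimal program.*

Lemma 3.3(b) gives the reason. Extra consumption in the baseline periods is how a consumer shows that his level is high, and it limits the rents of smaller consumers.

### 4.2. Arbitrary population

**Theorem 4.4.** *Consider a program whose contracts do not depend on $\zeta$. There is a program that gives every level the same $U$ and at least the same $\Pi$, and whose contracts are*
$$\frac{nv}{n+m}\Big(\sum_{t>n}(b-q_t)\Big)^+,\qquad b=\frac1n\sum_{t\le n}q_t-\delta_{\bar q}(X_T),$$
*for some functions $\delta_{\bar q}$ with values in $(-\infty,\infty]$.*

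The contracts (1) correspond to affine deductions $\delta_{\bar q}$.

### 4.3. Unknown population

Let $G$ be a standard normal variable, and put
$$s=\frac{v}{\gamma\sigma}\sqrt{\frac{mn}{T}} .$$
Let $d^*$ be the unique solution of
$$E(d-sG)^+=E\,e^{(sG-d)^+}.\tag{2}$$

**Theorem 4.5.** *Let $\Pi^*=\lambda(d^*-1)$, and consider the single PTR with*
$$p_2=\frac{nv}{n+m},\qquad b=\frac1n\sum_{t\le n}q_t-\frac{\lambda d^*}{mp_2}.$$

*(i) It gives the SO the gain $\Pi^*>0$ at every level. It gives at least $\Pi^*$ if the true curvature is any $\gamma'\in(0,\gamma]$.*

*(ii) On an interval of levels of length $\Delta$, every program satisfies*
$$\inf\Pi\le\Pi^*+\frac{mv}{\gamma T\Delta}\,W^{FB}.$$
*Consequently this PTR maximizes $\inf_{\bar q\ge0}\Pi(\bar q)$ over all programs.*

*(iii) As $s\to\infty$,*
$$\Pi^*=\frac{n}{n+m}W^{FB}-\lambda\Big(1+\log\frac{s^2}{2}+o(1)\Big).$$
*For $s\le1$, $\Pi^*\le\frac\lambda2e^{-1/(2s^2)}$.*

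When the load is predictable, uncertainty costs only a logarithmic term. When it is very noisy, no penalty-free program guarantees more than an exponentially small gain.

## 5. Numerical examples

Take $\gamma=0.05$ as in [1], and $\sigma^2=4/3$, the variance of the shock in the first example of [1]. Let $v=0.26$ dollars per kWh, so that the first-best gain is 0.676 dollars per event. Table 1 evaluates the program of Theorem 4.5.

| $n$ | $m$ | $p_2$ | Baseline deduction | Inflation per period | Reduction per event | $\Pi^*/W^{FB}$ |
|---|---|---|---|---|---|---|
| 1 | 1 | 0.130 | 2.0 | 2.03 | 2.03 | 0.29 |
| 10 | 1 | 0.236 | 2.1 | 0.41 | 4.12 | 0.63 |
| 100 | 10 | 0.236 | 2.5 | 0.47 | 4.67 | 0.86 |

*Table 1. The program with the best guarantee. Prices are in dollars per kWh and energies in kWh.*

The last two rows have the same ratio of baseline to event periods, so their difference is the value of settling ten events together. For a gamma population with mean 8 kWh, Assumption 4.1 covers shapes from 1 to 3 when $n=1$, and from 1 to 31 when $n=10$.

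## 6. Conclusions

In the model studied here, manipulation of the baseline is not a reason to abandon the PTR. Under Assumption 4.1, and also for the worst-case criterion, no penalty-free program does better than suitably chosen PTRs. What matters is the weight on past consumption, the matching price and the constant in the baseline. Control of the call signal adds nothing in these cases.

The exact results rely on the quadratic cost and on gradually revealed Gaussian shocks. They do not cover shocks known at the start of each period, saturating utility or uncertain event dates. Outside Assumption 4.1, the best deduction in Theorem 4.4 and the value of randomization remain undetermined.

## Appendix A. Proof of Lemmas 3.2 and 3.3

In all the appendices, money is measured in units of $\lambda$ and the level is indexed by $z=\bar q\sqrt T/\sigma$. Define
$$x=\frac{X_T}{\sigma\sqrt T},\qquad \xi=x-z,\qquad s\eta=\frac v\lambda\Big(\frac mTX_T-\sum_{t>n}q_t\Big),\qquad c=\frac{vm}{\gamma\sigma\sqrt T}.$$
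Under $\mathbb P_z$, the variables $\xi$ and $\eta$ are independent standard normals. Both are integrable under any law of finite entropy. Substitution gives
$$W(z)=E_{Q_z}[s\eta-c\xi]-H(Q_z|\mathbb P_z),\qquad W^{FB}=\frac{s^2+c^2}2.\tag{A.1}$$
The PTRs (1) are exactly the contracts
$$(s\eta-\beta x+k)^+,\qquad \beta\in[0,c],\quad k\in\mathbb R,\qquad\text{where}\quad \frac{\varphi m}{n+\varphi m}=\frac mT\Big(1-\frac\beta c\Big).\tag{A.2}$$

*Proof of Lemma 3.2.* Let $L_j$ be the density of a strategy $Q$ on $\mathcal F_j$. The condition on $\zeta_j$ makes $L_j$ measurable with respect to $\mathcal F_j^-$, and gives $L_0=1$ and $E_QV_j=E_QV_j^-$. By the chain rule, $H(Q|\mathbb P_z)=\sum_jH_j$, where $H_j=E_Q\log(L_j/L_{j-1})$.

Suppose $V_0^-<\infty$. The Gibbs variational inequality, applied conditionally on $\mathcal F_{j-1}$, gives
$$E_QV_j^-\le E_QV_{j-1}+H_j,$$
with equality exactly when $L_j=L_{j-1}\exp(V_j^--V_{j-1})$. All these expectations are finite by induction on $j$. Summing gives $E_QR-H(Q|\mathbb P_z)\le V_0^-$ and the stated equality condition.

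If $R$ is bounded, the stated density is a strategy, so $V_0^-$ is attained. For general $R$, use the optimal strategies for $\min(R,M)$ and let $M\to\infty$. Monotone convergence shows that the supremum is $V_0^-$, whether finite or not. The last claim follows from the tower property. ∎

*Proof of Lemma 3.3.* (a) Let $L=dQ_z/d\mathbb P_z$. By Lemma 3.2,
$$\log L=R_z-U(z)-\sum_{j=0}^T(V_j-V_j^-).$$
Jensen's inequality gives $0\le E_zV_j=E_zV_j^-\le U(z)$, so all terms are integrable. Under $\mathbb P_z$, the variable $\zeta_j$ is independent of the whole path $X$ and of the other signals, and $V_j^-$ is the integral of $V_j$ over $\zeta_j$. Hence $E_z[V_j-V_j^-\mid X]=0$. Therefore
$$E_z[L\mid X]\ge\exp\big(E_z[R_z\mid X]-U(z)\big)\ge e^{-U(z)}.$$

(b) One has $d\mathbb P_{z+\epsilon}/d\mathbb P_z=\exp(\epsilon\xi-\epsilon^2/2)$. Level $z+\epsilon$ can take $R_z$ and use $Q_z$, so
$$U(z+\epsilon)\ge U(z)+\epsilon E_{Q_z}\xi-\epsilon^2/2.$$
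Thus $U+z^2/2$ has a supporting line at every point, endpoints included. It is therefore convex and continuous, and $U'=E_{Q_z}\xi$ almost everywhere. This is (b) in the present units. ∎

## Appendix B. Two Gaussian lemmas

For $Y\sim\mathcal N(0,\nu^2)$ and $d\in\mathbb R$, define the following smooth functions of $(\nu,d)$:
$$N=Ee^{(Y-d)^+},\qquad \ell=\frac{E(d-Y)^+}{N},\qquad P=\frac{E[e^{Y-d};\,Y>d]}{N}.$$
Let $\Phi$ be the standard normal distribution function. Put $\kappa=d/\nu$ and $h=\Phi'(\nu-\kappa)/\Phi(\nu-\kappa)$. Then
$$N=\Phi(\kappa)+e^{\nu^2/2-d}\,\Phi(\nu-\kappa),$$
and the second term equals $NP$. Differentiation gives
$$\partial_d\log N=-P,\quad \partial_\nu\log N=P(\nu+h),\quad \ell_d=1-P+\ell P,\quad P_d=-P\Big(1-P+\frac h\nu\Big).\tag{B.1}$$
As $d$ runs from $-\infty$ to $\infty$, $\ell$ increases strictly from $0$ to $\infty$, and $\log N$ decreases strictly from $\infty$ to $0$. These limits are uniform for $\nu$ in compact subsets of $(0,\infty)$.

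**Lemma B.1.** *Let $Y\sim\mathcal N(0,\nu^2)$ under $\mathbb P$. Let $Q$ have finite entropy and satisfy $E[dQ/d\mathbb P\mid Y]\ge e^{-u}$. Then, for every $d$,*
$$E_QY-H(Q|\mathbb P)\le d+\log N-\ell+\ell\,(u-\log N).$$
*Equality holds exactly when $u=\log N$ and $dQ/d\mathbb P=e^{(Y-d)^+}/N$.*

*Proof.* Let $Q^\circ$ have density $e^{(Y-d)^+}/N$. Since $Y=d+(Y-d)^+-(d-Y)^+$,
$$E_QY-H(Q|\mathbb P)=d+\log N-H(Q|Q^\circ)-E_Q(d-Y)^+.$$
The hypothesis gives
$$E_Q(d-Y)^+\ge\ell e^{\log N-u}\ge\ell\,(1+\log N-u).$$
This proves the inequality. Equality forces $Q=Q^\circ$ and $u=\log N$. Conversely, $E_{Q^\circ}(d-Y)^+=\ell$. ∎

**Lemma B.2.** *If $\ell\le1+\nu^2/10$, then $\ell_{dd}>0$.*

*Proof.* By (B.1),
$$\ell_{dd}=P\big[1-(\ell-1)(1-2P+h/\nu)\big].$$
For $0<\ell\le1$ this is positive, because $1-2P+h/\nu>-1$. For $1<\ell\le1+\nu^2/10$, it suffices to prove
$$\nu^2(1-2P)+\nu h<10.$$

Suppose $\nu^2\ge20/3$. At $d=\nu^2/2$ one has $P=1/2$ and $\ell>\nu^2/4\ge1+\nu^2/10$. The given $d$ is therefore below $\nu^2/2$. Hence $P>1/2$ and $\nu h\le2\nu\Phi'(\nu/2)<1$.

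Suppose $\nu^2<20/3$, so that $\nu<2.6$ and $\ell<5/3$. The normal hazard rate has slope in $(0,1)$ and is below $0.8$ at zero, so $h\le(\kappa-\nu)^++0.8$.

- If $\kappa\le\nu$, then $\nu^2+\nu h<9$.
- If $\kappa>\nu$, then $N\le3/2$ and $d\le E(d-Y)^+=\ell N\le5/2$. Thus $\nu^2+\nu h\le d+0.8\nu<5$. ∎

## Appendix C. Proof of Theorem 4.2 and Corollary 4.3

Let $f$ now denote the density of $z$, and let $g=f'/f$. Assumption 4.1 says that $g$ is convex and $cg\ge-s^2/10$. If $g$ increased anywhere, convexity would make it tend to $+\infty$, contradicting the integrability of $f$. Hence $g$ is nonincreasing. It follows that $f$ is log-concave and bounded, and tends to zero at infinity.

Evaluate $N,\ell,P,h$ at $(\nu,d)$ with $\nu=\sqrt{s^2+\beta^2}$, and consider the system
$$\beta'=F:=(c-\beta)g(z)+\ell-\mu,\qquad d'=\beta+\beta\Big(1+\frac h\nu\Big)F.\tag{C.1}$$
A *profile from $z_0\ge0$* is a continuous pair $(\beta,d)$ on $[z_0,\infty)$ that solves (C.1) for $z>z_0$ and satisfies
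$$\beta(z_0)=c,\qquad\beta\ge0,\qquad F\le0.$$

Write $y=c-\beta$ and $u=\log N$. By (B.1) and (C.1), every solution satisfies
$$u'=-\beta P,\qquad (yf)'=(\mu-\ell)f.\tag{C.2}$$
As long as $0\le\beta\le c$ and $F\le0$, the function $u$ is nonincreasing and
$$\ell\le\mu-yg\le1+s^2/10.\tag{C.3}$$
So $(\beta,d)$ stays in a compact set that depends only on an upper bound for the initial value of $u$.

**Step 1: a profile exists from every $z_0>0$.** Along a solution,
$$F'=yg'+\beta\ell_d+AF\tag{C.4}$$
for some $C^1$ function $A$. At a point where $F=F'=0$, one has $\beta'=0$ and $d'=\beta$, and hence
$$F''=yg''+\beta^2\ell_{dd}.$$
If also $0<\beta\le c$, this is positive by the convexity of $g$, (C.3) and Lemma B.2. Then $F$ is positive on both sides of the point. Consequently, whenever $F$ reaches zero from below with $0<\beta\le c$, it does so with $F'>0$.

Start from $\beta(z_0)=c$ and $d(z_0)=d_0<\bar d$, where $\bar d$ solves $\ell=\mu$ at $\beta=c$. Then $F(z_0)<0$. Let $z_1\le\infty$ be the first point at which $\beta=0$ or $F=0$. By the compactness above, the solution exists up to $z_1$. Define
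$$\mathcal A=\{d_0:\ z_1<\infty,\ F(z_1)<0\},\qquad \mathcal B=\{d_0:\ z_1<\infty,\ \beta(z_1)>0\}.$$
These sets are disjoint. They are open, by continuous dependence on $d_0$ and because both kinds of crossing are transversal.

The set $\mathcal B$ is nonempty. For $d_0=\bar d$ one has $F(z_0)=0$ and $F'(z_0)=c\ell_d>0$, so $F$ becomes positive while $\beta$ is still positive. The same then holds for $d_0$ slightly below $\bar d$.

The set $\mathcal A$ is nonempty. Put $I(z)=f(z)^{-1}\int_{z_0}^zf$. Since $g$ is nonincreasing, $g(z)\int_{z_0}^zf\le f(z)-f(z_0)$, and so $I'=1-gI>0$. Also $I\to\infty$. Choose $z_2$ with $\mu I(z_2)=2c$, and let $d_0\to-\infty$. On $[z_0,\min(z_1,z_2)]$ one has $|u'|\le c$, so $u\to\infty$ and $\ell\to0$ uniformly. By (C.2), $y-\mu I$ and its derivative tend to zero uniformly there. For very negative $d_0$, it follows that $F=-y'<0$ throughout this interval, and $y\le c$ forces $z_1<z_2$. Such $d_0$ belong to $\mathcal A$.

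Since $(-\infty,\bar d)$ is connected, some $d_0$ lies in neither set. If $z_1=\infty$, its solution is a profile. Otherwise $\beta(z_1)=F(z_1)=0$, and (C.4) gives $cg'(z_1)=F'(z_1)\ge0$. As $g$ is convex and nonincreasing, it is then constant on $[z_1,\infty)$. Keeping $(\beta,d)$ constant after $z_1$ gives a profile.

**Step 2: limits of profiles.** Take profiles from points $z_i\ge0$ with weights $\mu_i\in(0,1]$, where $z_i\to0$ and $\mu_i\to\mu>0$.

The initial values $u_i(z_i)$ are bounded. Otherwise, along a subsequence, $\ell_i\to0$ uniformly on bounded intervals. Then (C.2) would give $y_i(z)f(z)\to\mu\int_0^zf$ for every $z>0$. This is impossible for large $z$, because $y_if\le cf$.

The profiles therefore lie in one compact set. They are uniformly Lipschitz, since $-1-s^2/10\le F\le0$. Extend them by constants to $[0,z_i]$. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly. The integral form of (C.1) passes to the limit on compact subsets of $(0,\infty)$, so the limit is a profile from $0$ with weight $\mu$.

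Together with Step 1, this proves that a profile from $0$ exists. Fix one. Along it $P$ is bounded away from zero, and $u\ge0$, so (C.2) shows that $\beta$ is integrable. Being monotone, $\beta$ tends to zero. If $\beta=c$ on an interval, then $F=0$ there, whereas (C.4) gives $F'=c\ell_d>0$. Thus $\beta<c$ for $z>0$. By (A.2), these facts give (iii) for the menu defined next.

**Step 3: global incentive compatibility.** For each report $\hat z\ge0$, offer the PTR
$$R_{\hat z}=\big(s\eta-\beta(\hat z)(x-\hat z)-d(\hat z)\big)^+.$$
By Lemma 3.2, level $z$ obtains $\log E_ze^{R_{\hat z}}$ from this contract. The optimal density has finite entropy, so this value is attained. For $\hat z=z$ it equals $u(z)$.

Let $C(z,\hat z)>0$ be the mass of the measure $e^{R_{\hat z}}\mathbf 1\{R_{\hat z}>0\}\,d\mathbb P_z$. Let $M(z,\hat z)$ be the mean of $x$ under this measure after normalization. For fixed $\hat z$, these laws form an exponential family in $z$. Hence $\partial_zM$ is a variance, and $M$ increases in $z$.

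When $z=\hat z$, the variable $(s\eta-\beta\xi)/\nu$ has under this law the distribution $\mathcal N(\nu,1)$ conditioned to exceed $\kappa$. Its mean is $\nu+h$, and the orthogonal component of $(\xi,\eta)$ has mean zero. Therefore
$$M(\hat z,\hat z)=\hat z-\beta(1+h/\nu).$$
Differentiating under the expectation and using (C.1),
$$\partial_{\hat z}E_ze^{R_{\hat z}}=C\big[\beta-d'-\beta'(M(z,\hat z)-\hat z)\big]=C\,\beta'(\hat z)\big[M(\hat z,\hat z)-M(z,\hat z)\big].$$
Since $\beta'\le0$, this is nonnegative for $\hat z<z$ and nonpositive for $\hat z>z$. A truthful report is therefore globally optimal, and the menu is a program with payoff $u$.

**Step 4: optimality and uniqueness.** Take any program, with payoff $U$ and welfare $W$. By Lemma 3.3(a), Lemma B.1 applies to $Q_z$ with $Y=s\eta-\beta(z)\xi$, $d=d(z)$ and lower bound $e^{-U(z)}$. Combining it with (A.1) and Lemma 3.3(b) gives, almost everywhere,
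$$W\le d+u-\ell+\ell(U-u)-yU'.\tag{C.5}$$
For the menu, equality holds, so its welfare is $W^\circ=d+u-\ell-yu'$. By (C.2),
$$\big[(W-\mu U)-(W^\circ-\mu u)\big]f\le\big[(\ell-\mu)(U-u)-y(U-u)'\big]f=-\big(yf(U-u)\big)'.$$
Since $U,u\ge0$, the integral of the right side over $[\epsilon,Z]$ is at most
$$(yfU)(\epsilon)+cf(Z)u(Z).$$
The first term vanishes as $\epsilon\to0$, because $y(0)=0$ and $fU$ is bounded near zero. The second vanishes as $Z\to\infty$, because $u$ is bounded. As $W-\mu U=\mu\Pi+(1-\mu)W$, this proves (i).

Any maximizer must have equality in (C.5) almost everywhere. The equality case of Lemma B.1 then gives (ii).

**Step 5: budget balance.** Let $\Gamma(\mu)=\int\Pi f$ for the optimal menu. It is well defined by (ii). On the menu,
$$\Pi=d-\ell+y\beta P,$$
which is a continuous function of $(\beta,d)$. Step 2 with $z_i=0$ and dominated convergence show that $\Gamma$ is continuous on $(0,1]$.

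The single PTR of Theorem 4.5(i), whose proof is independent of this appendix, has a positive gain. Hence $\Gamma(1)>0$.

Integrating (C.2) gives $\int\ell f=\mu$. As $\mu\to0$, it follows that $\ell\to0$ in probability under $f$, and so $u\to\infty$ in probability. Therefore
$$\Gamma(\mu)\le W^{FB}-\int uf\to-\infty.$$
Thus $\Gamma(\mu)=0$ for some $\mu\in(0,1)$. For this $\mu$ and any budget balanced program, part (i) gives
$$(1-\mu)\int Wf\le\int\big(\mu\Pi+(1-\mu)W\big)f\le(1-\mu)\int W^\circ f.$$
This proves the last claim. It also shows that every welfare maximizer under budget balance is a maximizer in (i). ∎

*Proof of Corollary 4.3.* In the original units, the best response has density proportional to $e^{R/\lambda}$. Gaussian integration by parts gives $E_Q[q_t-\bar q]=E_Q[\partial R/\partial q_t]/\gamma$. The formulas follow from (1), and the last claim follows from parts (ii) and (iii) of Theorem 4.2. ∎

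## Appendix D. Proof of Theorem 4.4

The conditional law of $X$ given $x$ is the same under every $\mathbb P_z$, and $\eta$ is standard normal under it. For a contract $R=R_z$ of the program, put $\psi(x)=E[e^R\mid x]$. This is at least one, and it is finite almost everywhere because $U(z)<\infty$.

Choose $D(x)$ with $N(s,D(x))=\psi(x)$, taking $D(x)=\infty$ if $\psi(x)=1$. Replace $R$ by
$$\tilde R=(s\eta-D(x))^+,$$
which has the stated form. Then $E[e^{\tilde R}\mid x]=\psi(x)$. By Lemma 3.2, every level values $R$ and $\tilde R$ equally, so payoffs and incentive compatibility are preserved.

Let $Q$ and $\tilde Q$ have densities proportional to $e^R$ and $e^{\tilde R}$ with respect to $\mathbb P_z$. They give $x$ the same law. The conditional entropy of $\tilde Q$ given $x$ is at most $s^2/2$, by the Gaussian logarithmic Sobolev inequality. So $\tilde Q$ has finite entropy and is the best response to $\tilde R$.

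Given $x$, the density of $Q$ is $e^R/\psi(x)\ge1/\psi(x)$. If $\psi(x)=1$, the two conditional laws coincide. Otherwise, apply Lemma B.1 conditionally, with $Y=s\eta$, $d=D(x)$ and $u=\log\psi(x)$. It shows that the conditional mean of $s\eta$ minus the conditional entropy is at least as large under $\tilde Q$ as under $Q$. By the chain rule for entropy and (A.1), $W$ does not decrease. Since $U$ is unchanged, $\Pi$ does not decrease either. ∎

## Appendix E. Proof of Theorem 4.5

Equation (2) says $\ell(s,d)=1$, so it has exactly one solution. Moreover,
$$E(1-sG)^+=1+E(sG-1)^+<Ee^{(sG-1)^+}.$$
Hence $\ell(s,1)<1$ and $d^*>1$.

(i) The contract is $R=(s\eta-d^*)^+$. A consumer with curvature $\gamma'$ responds with density proportional to $e^{(\gamma/\gamma')R}$. This density depends only on $\eta$, so $E_Q\xi=0$ and
$$\Pi=E_Q\min(s\eta,d^*)=d^*-\frac{E(d^*-sG)^+}{E\exp\big((\gamma/\gamma')(sG-d^*)^+\big)}.$$
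This equals $d^*-1$ for $\gamma'=\gamma$, and is larger for $\gamma'<\gamma$.

(ii) Apply Lemmas 3.3 and B.1 with $Y=s\eta$ and $d=d^*$. Since $\ell=1$, every program satisfies
$$\Pi\le d^*-1-cU'$$
almost everywhere. Let the interval start at $z_0$. Its length in the present units is $\Delta\sqrt T/\sigma$.

If $\Pi(z_0)<0$ there is nothing to prove. Otherwise $U(z_0)\le W(z_0)\le W^{FB}$. Averaging over the interval and using $U\ge0$ gives
$$\inf\Pi\le d^*-1+\frac{c\,\sigma}{\Delta\sqrt T}\,W^{FB}.$$
This is the stated bound. Letting $\Delta\to\infty$ proves optimality.

(iii) Fix $\omega\in\mathbb R$ and put $d=s^2/2-\log(s^2/2)+\omega$. As $s\to\infty$, one has $E(d-sG)^+\sim s^2/2$ and $N\sim e^{-\omega}s^2/2$, so $\ell\to e^{\omega}$. Since $\ell$ increases in $d$,
$$d^*=s^2/2-\log(s^2/2)+o(1).$$
Together with $s^2/2=(n/T)W^{FB}$, this gives the expansion.

For $s\le1$, one has $\kappa=d^*/s\ge1/s\ge s$. Also $d^*\le E(d^*-sG)^+=N$. The Gaussian tail bound then gives
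$$d^*-1\le N-1\le e^{s^2/2-d^*}\Phi(s-\kappa)\le\tfrac12e^{-\kappa^2/2}\le\tfrac12e^{-1/(2s^2)}.\qquad∎$$
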